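\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Domain Decomposition for Free Material Design:\\ A Cube-Root Law for the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structure that is split into subdomains can be analyzed after one exchange of condensed stiffness matrices. We determine how many exchanges are needed to design it, when local computation is exact and free of charge. Let $s$ count, over all subdomains, the shared degrees of freedom and the load cases. For every feasible minimum-cost free material problem with a positive eigenvalue bound and a nonsingular stiffness matrix, we give a deterministic method that meets all element-wise constraints, exceeds the optimal cost by a factor of at most $1+\eps$, and exceeds the compliance bound by a factor of at most $(1+\eps)\alpha$. It takes $1+(s/\alpha)^{1/3}$ rounds, up to a factor polynomial in $1/\eps$ and in the logarithms of the problem size and conditioning. Conversely, every randomized method with messages of length polynomial in $s$ needs order $(s/(\alpha\log s))^{1/3}$ rounds in the worst case to come within a factor $\alpha$ in cost times compliance. This holds already for one load and two subdomains of a perforated plane mesh of unit squares, of size polynomial in $s$. It follows that methods built from local updates, global sums and linear solves by finite-precision static condensation need $m^{c}$ iterations on some meshes with $m$ elements, even for an $m^{c}$-approximation. Here $c>0$ is an absolute constant.
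\end{abstract}

\textbf{keywords} free material optimization, domain decomposition, static condensation, iteration complexity, communication complexity, lower bounds.

\textbf{AMS} 90C60, 90C25, 74P05, 65N55, 68Q11

\section{Introduction}

In \textit{free material optimization (FMO)} the design variable is the whole elasticity tensor at each point of a body \cite{BGHPT,Ringertz}. We use the discrete minimum-cost model studied by Ko\v{c}vara, Nesterov and Xia \cite{KNX}. The body has $m$ elements and $N$ degrees of freedom, and carries $L$ independent loads $f_j\in\mathbb R^N$. The material in element $i$ is a symmetric matrix $E_i$ of order $k\in\{3,6\}$. If $B_{i,l}$ is the strain matrix at the $l$th Gauss point of that element, the stiffness matrix and the compliances are
$$
A(E)=\sum_{i,l}B_{i,l}^TE_iB_{i,l},\qquad c_j(E)=\la A(E)^{-1}f_j,f_j\ra=\max_{u\ne0}\frac{\la f_j,u\ra^2}{\la A(E)u,u\ra}.
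$$
We stack the $B_{i,l}$ into $B_i$, and the $B_i$ into $B$. A design is \textit{admissible} if every $E_i$ lies in
$$
Q_i=\{Y:\ Y\succeq rI,\ \rho_l^{(i)}\le\tr Y\le\rho_u^{(i)}\}.
$$
With the cost $\tr E=\sum_i\tr E_i$, the problem reads
\begin{equation}\label{FMO}
F^*=\min\{\tr E:\ E\text{ admissible},\ c_j(E)\le\gamma,\ j=1,\dots,L\}.
\end{equation}
Throughout, $r>0$, and numbers $\beta>0$ and $\kappa$ are given such that
\begin{equation}\label{cond}
\beta I\preceq B^TB\preceq\kappa\beta I,\qquad \rho_u^{(i)}\le\kappa r\quad(i=1,\dots,m).
\end{equation}
An admissible design is \textit{$\alpha$-approximate} if
$$
\max\{1,\tr E/F^*\}\cdot\max\{1,c_1(E)/\gamma,\dots,c_L(E)/\gamma\}\le\alpha .
$$

Large instances have to be distributed. Let the elements be partitioned into $P$ subdomains, each with its own processor. A degree of freedom is \textit{shared} if elements of several subdomains depend on it. If subdomain $p$ has $n_p$ shared degrees of freedom, the \textit{interface size} is
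$$
s=\sum_{p=1}^P(n_p+L).
$$
Processor $p$ holds the strain matrices and trace bounds of its elements. It also holds a part $f_j^p$ of each load, supported on its degrees of freedom; the parts have disjoint supports and add up to $f_j$. The dimensions, the numbers $r,\gamma,\beta,\kappa$ and the incidence of the shared degrees of freedom are public. In one \textit{round}, all processors simultaneously broadcast $w$ bits each. Between rounds they may perform any computation in exact arithmetic, and randomized methods may use common random bits. At the end, each processor outputs its own matrices $E_i$.

Evaluating a given design takes one round: every processor eliminates its interior unknowns and sends the condensed matrix and loads. Our question is how many rounds it takes to find a good design.

Several kinds of methods are available for FMO. Ben-Tal et al.\ \cite{BKNZ} and Weldeyesus and Stolpe \cite{WS} use interior-point methods, and Stingl et al.\ \cite{SKL} use sequential semidefinite programming. The subgradient method of \cite{KNX} avoids $A(E)^{-1}$ and updates all elements in parallel, but its iteration bound is polynomial in $m$ and in the data. Domain decomposition for topology optimization is developed by Ko\v{c}vara, Loghin and Turner \cite{KLT} and by Ko\v{c}vara \cite{K21}. One might hope that exact stiffness solves, or exact optimization inside subdomains, would make the number of iterations almost independent of the mesh.

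The closest complexity bounds concern regression. Christiano et al.\ \cite{CKMST}, Chin et al.\ \cite{CMMP} and Ene and Vladu \cite{EV} reach fixed relative accuracy in flow, $\ell_1$ and $\ell_\infty$ problems with $m$ terms by about $m^{1/3}$ weighted least squares solves. Jambulapati, Liu and Sidford \cite{JLS} use Lewis weights to replace $m$ by the number of unknowns in $\ell_\infty$ regression, and Manoj and Patel \cite{MP} treat block norms. In our setting the number of unknowns is $N$, which may be far larger than $s$. To obtain a count in terms of $s$, one can treat each subdomain as an arbitrary convex set of interface data. Cutting-plane methods then use about $s$ oracle calls \cite{DJLPY,GLPSWY}, and the universal barrier \cite{NN} leads to about $\sqrt s$ path-following steps (for a fixed number of loads).

As for lower bounds, Nemirovski \cite{Nem} proves a cube-root bound for parallel convex minimization with a local oracle. Arjevani and Shamir \cite{AS} bound the number of rounds for a structured class of distributed methods. Assadi et al.\ \cite{AKZ} and Vempala et al.\ \cite{VWW} study the communication complexity of general linear programs. These bounds do not concern finite element models.

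This paper gives upper and lower bounds for \eqref{FMO} that agree up to logarithmic factors at any fixed accuracy. Let $\ell=\ln(mNL\kappa/\eps)$.
\begin{itemize}
\item Every feasible instance can be solved to within $1+\eps$ in cost and $(1+\eps)\alpha$ in compliance in $\mathcal O(\ell^5\eps^{-9}(1+(s/\alpha)^{1/3}))$ rounds, with $w=\mathcal O(s^2\ell)$ (Theorem~\ref{upper}). The interiors of the subdomains and the contrast $\rho_u^{(i)}/r$ enter only through $\ell$.
\item For $w\ge s$, an $\alpha$-approximate design requires $c(s/(\alpha\ln w))^{1/3}-2$ rounds on certain single-load plane instances with $m,\kappa\le w^{\mathcal O(1)}$ (Theorem~\ref{lower}). The mesh and the load are public; only the upper trace bounds are not.
\item Hence first- and second-order methods that solve their linear systems by static condensation, with polynomial word length, need polynomially many iterations in the worst case (Corollary~\ref{cor}).
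\end{itemize}
These are worst-case statements about rounds, not about running time. The hard domains are slender frames with a polynomially small $r$, and we have not optimized the powers of $\ell$ and $\eps$.

The algorithm adds material gradually, with exponential weights as in Young's method for mixed packing and covering \cite{Young}. It trades large strains against gains in stiffness as in \cite{CKMST,EV}. Its new step is a local reinforcement under frozen interface forces. That step includes the log-determinant of the condensed matrix, in the spirit of Kiefer and Wolfowitz \cite{KW} and of \cite{JLS}, and this is what replaces $N$ by $s$. The lower bound combines pointer chasing \cite{NW} with random sign vectors, as used in \cite{Nem}, and realizes the result in a plane mesh. That general trusses can encode arbitrary linear equations was shown by Kyng and Zhang \cite{KZ}.

Section~\ref{S:cond} prepares the condensed form of the problem, and Section~\ref{S:alg} states the algorithm. Section~\ref{S:sub} examines its two subproblems, and Section~\ref{S:compl} bounds its complexity. Section~\ref{S:frame} constructs the frames used for the lower bound in Section~\ref{S:low}. The Appendix contains the pointer chasing lemma.

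\section{Condensed Formulation}\label{S:cond}

In Sections~\ref{S:cond}--\ref{S:compl}, problem \eqref{FMO} is feasible, $\alpha\ge1$ and $0<\eps\le1/100$. We rescale $E$, $B$ and the loads so that $r=\gamma=\beta=1$. Feasibility then gives $\|f_j\|\le\kappa$. For a matrix $K\succeq0$ we write $\|U\|_K^2=\la KU,U\ra$.

Let $a_i=\max\{\rho_l^{(i)},k\}$ be the least trace in $Q_i$, and let $a=\sum_ia_i\le F^*$. Define the convex sets
$$
Q_i'=\{Y\in Q_i:\ Y\succeq(\eps/k)(\tr Y)I\}.
$$
Replacing each block $Y$ of an optimal design by $(1-\eps)Y+(\eps/k)(\tr Y)I$ gives a design $E^*$ with
\begin{equation}\label{Estar}
E_i^*\in Q_i',\qquad\tr E^*=F^*,\qquad c_j(E^*)\le(1-\eps)^{-1}.
\end{equation}
For now, suppose that we know a power of two $V$ and a positive integer multiple $W$ of $\eps V$ such that
\begin{equation}\label{guess}
F^*\le V\le2F^*,\qquad F^*-a\le W\le F^*-a+\eps V .
\end{equation}

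\paragraph{Moving the loads to the interface.}
Give subdomain $p$ one extra unknown $\xi_{pj}$ for each load. For $U=(u,\xi)$ put
$$
\mathcal E(D;U)=\la A(D)u,u\ra+\frac{P}{\eps^2}\sum_{p,j}\big(\xi_{pj}-\la f_j^p,u\ra\big)^2,\qquad
\la e_j,U\ra=\sum_p\xi_{pj}.
$$
Maximizing $2\la e_j,U\ra-\mathcal E(D;U)$, first in $\xi$ and then in $u$, gives $c_j(D)+\eps^2$. Equivalently,
\begin{equation}\label{aug}
\min\{\mathcal E(D;U):\ \la e_j,U\ra=1\}=1/(c_j(D)+\eps^2).
\end{equation}
The \textit{retained} unknowns of subdomain $p$ are its shared degrees of freedom and its $\xi_{pj}$. Its other unknowns are \textit{interior}.

\paragraph{An analysis.}
Let $D$ be the current design, with all $D_i\succ0$. Let $K_p$ be the matrix of the terms of $\mathcal E(D;\cdot)$ that belong to subdomain $p$, plus a matrix $R_p\succeq0$ acting on its retained unknowns. Initially $R_p=0$. The interior block of $K_p$ is positive definite. Its elimination leaves a Schur complement $\widehat K_p$ of order $n_p+L$.

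Fix a small $\zeta>0$. In an \textit{analysis}, processor $p$ rounds the entries of $\widehat K_p$ symmetrically to the nearest multiples of $\zeta$, adds $(s+1)\zeta I$, and broadcasts the result. The total change lies between $\zeta I$ and $3s\zeta I$, and it is added permanently to $R_p$. Thus the broadcast matrix is the exact Schur complement of the new $K_p$, and $K_p\succ0$. With $K=\sum_pK_p$, every processor can now compute the \textit{stiffnesses}
$$
S_j=\min\{\|U\|_K^2:\ \la e_j,U\ra=1\},
$$
and its own part of each minimizer $U_j=(u_j,\xi_j)$. Note that $KU_j=S_je_j$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $S_j\le1$, then $\la f_j,u_j\ra\ge1-\eps$.
\item If $0\preceq\Theta\preceq\eps K$ and $K^+\succeq K+\Theta$, then the stiffnesses of $K^+$ satisfy $S_j^+\ge S_j+\|U_j\|_\Theta^2/(1+\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $U_j$ we have $1-\la f_j,u\ra=\sum_p(\xi_{pj}-\la f_j^p,u\ra)\le\eps\sqrt{S_j}$, by the Cauchy--Schwarz inequality. This proves item 1. If $\la e_j,U\ra=1$, then
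$$
\|U\|_K^2=S_j+\|U-U_j\|_K^2\ge S_j+\eps^{-1}\|U-U_j\|_\Theta^2 .
$$
Item 2 follows because $\|U_j\|_\Theta^2\le(1+\eps)(\|U\|_\Theta^2+\eps^{-1}\|U-U_j\|_\Theta^2)$.
\end{proof}

\section{The Algorithm}\label{S:alg}

Let $\zeta=e^{-C_1\ell}$, where the absolute constant $C_1$ is chosen in Section~\ref{SS:acc}, and let
$$
\nu=\frac{\ln(m+L+1)}{\eps},\qquad\delta=\frac{\eps^2}{2k\nu},\qquad
\omega=\frac{6k\nu}{\eps},\qquad\sigma=\frac{4ks\ln(1/\zeta)}{\eps}.
$$
The current design has the form
$$
D_i=X_i+v_iI,\qquad X_i\in\tau_iQ_i',\qquad0\le v_i\le\eps\rho_u^{(i)}/k .
$$
Element $i$ is \textit{saturated} if $v_i$ is at its upper limit. The number $\tau_i$ measures how much of the element's capacity is in use. The corresponding number for the cost is
$$
\tau_0=\frac1W\sum_{i=1}^m(\tr X_i-\tau_ia_i).
$$
Load $j$ is \textit{active} if $\alpha S_j<1-17\eps$. Define
$$
Z=\sum_{j\text{ active}}e^{-\nu\alpha S_j},\quad\lambda_j=\frac{e^{-\nu\alpha S_j}}Z,\qquad
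\Phi=\sum_{i=0}^me^{\nu\tau_i},\quad\pi_i=\frac{e^{\nu\tau_i}}\Phi,
$$
except that $\lambda_j=0$ for inactive loads. During each analysis the processors also broadcast rounded values of their contributions to $\nu\tau_0$ and to $\sum_{i\ge1}e^{\nu\tau_i}$. From these, each obtains numbers $\hat\pi_i\in[\pi_i,(1+\eps)\pi_i]$ for $i=0$ and for its own elements.

\medskip\hrule
\begin{description}
\item[Initialization:] $\tau_i=\eps$, $X_i=(\eps a_i/k)I$ and $v_i=0$, for $i=1,\dots,m$.
\item[Iteration:] \mbox{}
\begin{enumerate}
\item Perform an analysis, giving $K,S_j,U_j,Z,\lambda_j$. Stop if no load is active.
\item (Reinforcement) Processor $p$ freezes the forces $g_{pj}=K_pU_j$. It replaces its numbers $v_i$ by a maximizer of the concave function
$$
\psi_p(v)=-\frac\alpha\omega\sum_j\lambda_j\la K_p(v)^{-1}g_{pj},g_{pj}\ra+\frac1\sigma\ln\det\widehat K_p(v)-\frac1V\sum_{i\text{ in }p}v_i ,
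$$
where each $v_i$ ranges from its current value to $\eps\rho_u^{(i)}/k$.
\item Perform an analysis, giving $K',S_j',U_j',Z',\lambda_j'$. Stop if no load is active.
\item (Growth) Let $G_i=\alpha\sum_{j,l}\lambda_j'(B_{i,l}u_j')(B_{i,l}u_j')^T$. Element $i$ \textit{grows} if some $Y_i\in Q_i'$ satisfies
\begin{equation}\label{test}
\la G_i,Y_i\ra\ge(1-10\eps)\Big(\hat\pi_i+\hat\pi_0\frac{\tr Y_i-a_i}W\Big).
\end{equation}
In that case put $t_i=\delta\min\{1,\tr X_i/\tr Y_i\}$, add $t_iY_i$ to $X_i$, and add $t_i$ to $\tau_i$.
\end{enumerate}
\item[Output:] $\displaystyle E_i=\frac1{1+\eps}\Big[X_i+(1-\tau_i)\frac{a_i}kI+\eps\max\Big\{\frac{v_i}\eps,\frac{a_i}k\Big\}I\Big]$.
\end{description}
\hrule\medskip

An iteration takes two rounds. Nothing is ever removed, so $K_p$, $\widehat K_p$ and $S_j$ are nondecreasing in time, and $Z$ is nonincreasing. As long as some load is active,
\begin{equation}\label{Zrange}
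-(1-17\eps)\nu\le\ln Z\le\ln L\le\eps\nu .
\end{equation}

\section{Properties of the Subproblems}\label{S:sub}

\paragraph{Reinforcement.}
We measure the progress between Steps 1 and 3 of an iteration by
$$
h=\sum_j\lambda_j\min\{1,\alpha(S_j'-S_j)\}.
$$
The next lemma shows that a large strain can survive the reinforcement of an unsaturated element only if $h$ is large.

\begin{lemma}\label{reinf}
\begin{enumerate}
\item The sum of $h$ over all iterations is at most $3\nu$.
\item Let $J$ be the set of loads that are active in Step 3. Every element that is not saturated after Step 2 satisfies
$$
\alpha\sum_{j\in J}\lambda_j\|B_iu_j'\|^2\le2(\omega+\sigma h)/V .
$$
\item As long as $\widehat K_p\preceq\zeta^{-1}I$ for all $p$, we have $k\sum_iv_i\le\eps V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^{-\nu x}\le1-\frac12\min\{1,x\}$ for $x\ge0$, we have $Z'\le(1-h/2)Z$. By \eqref{Zrange}, the iterations with $Z'>0$ contribute at most $2\nu$. A last iteration with $Z'=0$ contributes at most $1$. This proves item 1.

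Let $\widetilde K_p$ be the local matrix at the end of Step 2, and put
$$
\widetilde U_{pj}=\widetilde K_p^{-1}g_{pj},\qquad d_j=S_j-\sum_p\la\widetilde K_p^{-1}g_{pj},g_{pj}\ra .
$$
We have $\sum_pg_{pj}=S_je_j$ and $\sum_p\la K_p^{-1}g_{pj},g_{pj}\ra=S_j$. In particular $0\le d_j\le S_j$. Expanding the squares and using $\sum_p\widetilde K_p\preceq K'$, we get
\begin{equation}\label{gain}
\sum_p\|U_j'-\widetilde U_{pj}\|^2_{\widetilde K_p}\le S_j'-2S_j+(S_j-d_j)=S_j'-S_j-d_j .
\end{equation}

Let $H_p$ map values of the retained unknowns to their extension of least $\widetilde K_p$-energy. It does not depend on $R_p$. The forces $g_{pj}$ and $e_j$ vanish on interior unknowns, so $\widetilde U_{pj}$ and the local part of $U_j'$ both lie in the range of $H_p$. For an unsaturated element $i$ of subdomain $p$, optimality in Step 2 gives $\partial\psi_p/\partial v_i\le0$, that is,
$$
\frac\alpha\omega\sum_j\lambda_j\|B_i\widetilde U_{pj}\|^2+\frac1\sigma\tr\big((H_p^T\widetilde K_pH_p)^{-1}H_p^TB_i^TB_iH_p\big)\le\frac1V .
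$$
Here $B_i$ acts on the displacement part of a vector. Both terms are nonnegative, so each is at most $1/V$. The bound on the second term implies $\|B_iU\|^2\le(\sigma/V)\|U\|_{\widetilde K_p}^2$ on the range of $H_p$. With \eqref{gain}, this gives
$$
\|B_iu_j'\|^2\le2\|B_i\widetilde U_{pj}\|^2+\frac{2\sigma}V(S_j'-S_j).
$$
Since $\alpha(S_j'-S_j)\le1$ for $j\in J$, item 2 follows.

Finally, $\psi_p$ does not decrease in Step 2. Also $\alpha\sum_j\lambda_jd_j\le h$, by \eqref{gain} and because $\alpha d_j\le\alpha S_j\le1$ for active loads. Hence Step 2 increases $\sum_iv_i/V$ by at most $h/\omega$ plus $1/\sigma$ times the increase of $\sum_p\ln\det\widehat K_p$. The matrices $\widehat K_p$ are nondecreasing, their eigenvalues lie in $[\zeta,\zeta^{-1}]$, and their orders add up to $s$. Therefore
$$
\frac1V\sum_iv_i\le\frac{3\nu}\omega+\frac{2s\ln(1/\zeta)}\sigma=\frac\eps k .
$$
\end{proof}

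\paragraph{Growth.}
The test \eqref{test} makes the stiffnesses reach their target before any capacity is exhausted.

\begin{lemma}\label{growth}
At all times $\tau_i\le1$ for $i=0,\dots,m$. Each element grows at most $\mu=3\ell/\delta$ times.
\end{lemma}
\begin{proof}
We use induction on the growth steps. Consider one that starts with all $\tau_i\le1$. Then $\sum_i\tr X_i\le W+a\le2W/\eps$ and $t_i\tr Y_i\le\delta\tr X_i$. So the increments satisfy $\nu\,\Delta\tau_i\le\eps$ for $i=0,\dots,m$. Moreover,
$$
t_iY_i\preceq\delta(\tr X_i)I\preceq\frac{\delta k}\eps X_i=\frac\eps{2\nu}X_i .
$$
Thus the step adds to $K'$ a matrix $\Theta$ with $0\preceq\Theta\preceq\frac{\eps}{2\nu}K'$. Put $x_j=\nu\alpha\|U_j'\|_\Theta^2$, which is at most $\eps$ for active loads, and
$$
\Gamma=\sum_j\lambda_j'x_j=\nu\sum_{i\text{ grows}}t_i\la G_i,Y_i\ra .
$$
We have $e^{-x/(1+\eps)}\le1-(1-2\eps)x$ on $[0,\eps]$. By Lemma~\ref{basic}, the next analysis therefore yields a value of $Z$ that is at most $Z'e^{-(1-2\eps)\Gamma}$. On the other hand, \eqref{test} shows that $\ln\Phi$ increases by at most
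$$
(1+\eps)\nu\sum_{i=0}^m\pi_i\Delta\tau_i\le\frac{1+\eps}{1-10\eps}\,\Gamma .
$$
So $\ln Z$ falls by at least $1-13\eps$ times the rise of $\ln\Phi$.

Initially $\ln\Phi\le2\eps\nu$. At the start of any growth step some load is active. By \eqref{Zrange} and the estimate for the earlier steps,
$$
\nu\max_i\tau_i\le\ln\Phi\le2\eps\nu+\frac{1-16\eps}{1-13\eps}\,\nu\le(1-\eps)\nu
$$
at that moment. Hence all $\tau_i\le1$ after the step.

When element $i$ grows, either $\tau_i$ increases by $\delta$ or $\tr X_i$ is multiplied by $1+\delta$. As $\eps\le\tr X_i\le\kappa$, these events occur at most $1/\delta$ and $2\ell/\delta$ times, respectively.
\end{proof}

\section{Complexity of the Algorithm}\label{S:compl}

\subsection{Iteration Bound}

\begin{lemma}\label{iter}
The algorithm stops after $\mathcal O\big(C_1\ell^4\eps^{-8}(1+(s/\alpha)^{1/3})\big)$ iterations, for any $C_1\ge1$.
\end{lemma}
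\begin{proof}
Let $T$ be the least positive integer such that
\begin{equation}\label{T}
\frac{3\mu^2\omega}{T^2}+\frac{9\mu^2\sigma\nu}{\alpha T^3}+\frac{\mu k}{\eps T}<4\eps^2 .
\end{equation}
We have $\nu=\mathcal O(\ell/\eps)$, $\mu=\mathcal O(\ell^2/\eps^3)$, $\omega=\mathcal O(\ell/\eps^2)$ and $\sigma=\mathcal O(C_1s\ell/\eps)$. Hence $T=\mathcal O(C_1\ell^3\eps^{-6}(1+(s/\alpha)^{1/3}))$.

Consider the iterations that reach Step 4. Call $\lfloor\log_{1+\eps}Z\rfloor$ the \textit{level} of $Z$. By \eqref{Zrange} there are $\mathcal O(\nu/\eps)$ levels, so $Z$ and $Z'$ have different levels in only $\mathcal O(\nu/\eps)$ iterations. By Lemma~\ref{reinf}, at most $T$ iterations have $h>3\nu/T$. We show that fewer than $T$ of the remaining iterations belong to any one level. The total is then $\mathcal O(T\nu/\eps)$, as claimed.

Suppose that $T$ of them share a level, and number them $t=1,\dots,T$. Let $\bar\lambda$ be the vector $\lambda'$ of the last one. In each of these iterations
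\begin{equation}\label{lam}
\bar\lambda_j\le(1+\eps)\min\{\lambda_j,\lambda_j'\},
\end{equation}
and every load with $\bar\lambda_j>0$ is active. For arrays of strains $z=(z_{ijl})$ define a Euclidean seminorm by
$$
|z|^2=\sum_i|z|_i^2,\qquad|z|_i^2=\sum_{j,l}\bar\lambda_j\la E_i^*z_{ijl},z_{ijl}\ra .
$$
Let $z^t=(B_{i,l}u_j')$ be the array of iteration $t$. If $\bar\lambda_j>0$, the mean $\bar u_j$ of the $T$ vectors $u_j'$ satisfies $\la f_j,\bar u_j\ra\ge1-\eps$, by Lemma~\ref{basic}. Then \eqref{Estar} gives $\la A(E^*)\bar u_j,\bar u_j\ra\ge(1-\eps)^3$. Consequently
\begin{equation}\label{mean}
\Big|\frac1T\sum_tz^t\Big|\ge1-2\eps .
\end{equation}

Write $z^t=x^t+y^t$, where $y^t$ is the part on the elements that grow in iteration $t$. On every other element, \eqref{test} fails for $Y_i=E_i^*$. By \eqref{lam} and \eqref{guess},
$$
|x^t|^2\le(1+\eps)^2(1-10\eps)\Big(\sum_{i\ge1}\pi_i+\pi_0\frac{F^*-a}W\Big)\le1-8\eps .
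$$
Thus $|x^t|\le1-4\eps$, and by \eqref{mean} the mean of the $y^t$ has seminorm at least $2\eps$. Each element occurs in at most $\mu$ of the $y^t$, so
\begin{equation}\label{CS}
4\eps^2\le\frac\mu{T^2}\sum_t\sum_i|y^t|_i^2 .
\end{equation}
If element $i$ is unsaturated in iteration $t$, Lemma~\ref{reinf} and \eqref{lam} give
$$
|y^t|_i^2\le\frac{3\tr E_i^*}{\alpha V}\Big(\omega+\frac{3\sigma\nu}T\Big).
$$
Since $\tr E^*\le V$, these terms add up to at most $3\mu(\omega+3\sigma\nu/T)/\alpha$. If element $i$ is saturated, then $E_i^*\preceq\rho_u^{(i)}I\preceq(k/\eps)D_i$. For each $t$, such terms add up to at most $(k/\eps)\sum_j\bar\lambda_jS_j'\le k/\eps$. Inserting both estimates into \eqref{CS} contradicts \eqref{T}.
\end{proof}

\subsection{Accuracy and Communication Cost}\label{SS:acc}

\begin{theorem}\label{upper}
Let problem \eqref{FMO} be feasible, with $r>0$ and \eqref{cond}, and let it be partitioned with interface size $s$. Let $\alpha\ge1$, $0<\eps\le1$ and $\ell=\ln(mNL\kappa/\eps)$. There is a deterministic method, with messages of $\mathcal O(s^2\ell)$ bits, that finds an admissible design $E$ with
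$$
\tr E\le(1+\eps)F^*,\qquad c_j(E)\le(1+\eps)\alpha\gamma\quad(j=1,\dots,L)
$$
in $\mathcal O\big(\ell^5\eps^{-9}(1+(s/\alpha)^{1/3})\big)$ rounds. The implied constants are absolute.
\end{theorem}
\begin{proof}
After dividing $\eps$ by a constant, it suffices to obtain factors $1+\mathcal O(\eps)$ for $\eps\le1/100$.

\textit{Rounding.} Since $\eps\le\tau_i\le1$ for $i\ge1$, we have $\eps I\preceq D_i\preceq2\kappa I$. Together with $\|f_j\|\le\kappa$, this shows that the eigenvalues of $\mathcal E(D;\cdot)$ lie in $[e^{-C\ell},e^{C\ell}]$, with $C$ independent of $C_1$. An analysis adds at most $3s^2\zeta I$ to $\sum_pR_p$, and $\ln s=\mathcal O(\ell)$. By Lemma~\ref{iter}, we can therefore fix $C_1$ so large that, throughout the run,
$$
\|U\|_K^2\le(1+\eps)\mathcal E(D;U)\ \text{ for all }U,\qquad\widehat K_p\preceq\zeta^{-1}I .
$$
Each entry of $\widehat K_p$ then takes $\mathcal O(\ell)$ bits. The same is true of the scalars used for $\hat\pi$, written in floating-point form.

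\textit{Admissibility.} The output $E_i$ is a convex combination of $X_i/\tau_i$, $(a_i/k)I$ and $\max\{v_i/\eps,a_i/k\}I$. All three lie in $Q_i$.

\textit{Compliance.} At termination $\alpha S_j\ge1-17\eps$ for all $j$, and \eqref{aug} gives $S_j\le(1+\eps)/(c_j(D)+\eps^2)$. Since $E_i\succeq D_i/(1+\eps)$, we obtain $c_j(E)\le(1+\eps)^2\alpha/(1-17\eps)$.

\textit{Cost.} By Lemmas~\ref{reinf} and~\ref{growth} and by \eqref{guess},
$$
(1+\eps)\tr E\le W\tau_0+a+k\sum_iv_i+\eps a\le(1+5\eps)F^* .
$$

\textit{The parameters $V$ and $W$.} As $1\le F^*\le m\kappa$, there are $\mathcal O(\ell/\eps)$ candidate pairs, with $1\le V\le2m\kappa$ and $W\le2V$. Run the algorithm for each. Abandon a run if it exceeds the bound of Lemma~\ref{iter}, or if some $\tau_i$ with $i\ge1$ would exceed $1$. The arguments for rounding, admissibility and compliance apply to every run that is not abandoned, and a pair satisfying \eqref{guess} is not abandoned. The processors exchange the costs of these runs to relative accuracy $\eps$ and keep the cheapest.
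\end{proof}

\section{Plane Frames}\label{S:frame}

We turn to lower bounds. The auxiliary notation of Sections~\ref{S:cond}--\ref{S:compl} is no longer in force, and $C$ denotes absolute constants.

All meshes below consist of unit squares of the integer grid, with bilinear displacements and four Gauss points. On such a square, $B_iu=0$ exactly when $u$ is an infinitesimal rigid motion. Hence $u$ differs there from a rigid motion by at most $C\|B_iu\|$. In particular, the elongation of an edge or a diagonal of the square is at most $C\|B_iu\|$ in absolute value.

The next lemma turns a problem of least $\ell_1$ norm into a design problem. The upper trace bounds switch columns on and off.

\begin{lemma}\label{frame}
There is an absolute constant $C_0$ with the following property. Let $M\in\{0,\pm1\}^{d\times n}$ have its columns $M_c$ labeled left or right, let $b\in\{0,\pm1\}^d$, and let $q,H$ be positive integers. To every set $J$ of columns one can assign a single-load plane instance of \eqref{FMO} with two subdomains, interface size $24d+14$, and $m,\kappa\le(2dnH)^C$. Only the upper trace bounds depend on $J$. Those of the left (right) subdomain depend only on the left (right) columns in $J$. Moreover:
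\begin{enumerate}
\item If $Mx=b$ for some $x$ supported in $J$ with $\|x\|_1\le q$, then the instance is feasible and $F^*\le C_0$.
\item If $\|y\|_1\le H$ and $|\la M_c,y\ra|\le1$ for all $c\in J$, then every admissible design satisfies
$$
(\tr E+1)\frac{c_1(E)}\gamma\ge\frac{\la b,y\ra^2}{C_0q^2}.
$$
\end{enumerate}
The load acts only on shared degrees of freedom.
\end{lemma}
\begin{proof}
\textit{The skeleton.} Draw horizontal \textit{rods} at heights $1,\dots,2d+1$, between the abscissas $\pm(n+1)(2d+2)$. Put supports at the ends of the rods of odd height.

Give the columns distinct nonzero abscissas that are multiples of $2d+2$, of absolute value at most $n(2d+2)$, and negative exactly for the left columns. For column $c$ draw a polygonal \textit{cable} upward from a support at its abscissa and height $0$. Between heights $2a$ and $2a+1$, for $a=1,\dots,d$, the cable moves sideways by $M_{ac}$. Elsewhere it is vertical. The cables stay apart from each other, from the ends of the rods, and from the vertical axis.

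Up to height $2d+1$, the integer points divide rods and cables into \textit{short bars}. Let $\Lambda$ be their number. Above that height, each cable continues with one vertical bar of length $\Lambda$, its \textit{tail}, which ends at a support. The ends of bars are called joints.

\textit{The instance.} Enlarge the skeleton by the factor $K=C_2\Lambda H$, where $C_2$ is a large absolute integer. The mesh consists of all closed grid squares that meet it. Clamp the nodes of the squares that contain a support. Split the mesh along the vertical axis. Each rod contributes three shared nodes, so the interface size is $2(6(2d+1)+1)=24d+14$.

Apply the horizontal force $b_a$ at the node $(0,2aK)$, for $a=1,\dots,d$. A square is \textit{weak} if it meets the tail of a column outside $J$ and meets no short bar. Put
$$
r=\frac1{3mH^2},\qquad\gamma=(\Lambda Kq)^2,\qquad\rho_l^{(i)}=0,\qquad
\rho_u^{(i)}=\begin{cases}3r&i\text{ weak},\\C_0&\text{otherwise.}\end{cases}
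$$
Clearly $m\le(2dnH)^C$ and $B^TB\preceq CI$. Any square is joined to a clamped square by a chain of at most $m$ squares with common edges. The rigid motions approximating $u$ on two consecutive squares differ by at most $C\|Bu\|$ on their common edge, and hence by at most $Cm\|Bu\|$ on the whole domain. Therefore $\|u\|_\infty\le Cm^2\|Bu\|$ and $B^TB\succeq(Cm^5)^{-1}I$. This gives the bound on $\kappa$.

\textit{Item 1.} Let $u=(u^1,u^2)$ be any nodal displacement, and put $y_a=u^1(0,2aK)$. For a bar from $p$ to $p'$ with direction $t\in\{(1,0),(0,1),(\pm1,1)\}$, define its elongation as $\la u(p')-u(p),t\ra$. Let $p_{c,j}$ be the joint of cable $c$ on rod $j$. Both ends of the cable are clamped, so the vertical displacements cancel when its elongations are summed. The sum is
$$
\sum_aM_{ac}\big(u^1(p_{c,2a+1})-u^1(p_{c,2a})\big).
$$
The numbers $|u^1(p_{c,2a+1})|$ and $|u^1(p_{c,2a})-y_a|$ are bounded by the sums of absolute elongations along the respective rods. The elongation of a bar is the sum of those of the grid edges or diagonals along it. It follows that
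$$
|\la M_c,y\ra|\le C\sum_{i\in I_c}\|B_iu\|,
$$
where $I_c$ is the set of squares meeting a short bar or the tail of $c$. Note that $|I_c|\le C\Lambda K$.

Put $\sigma_i=\sum_{c:\,i\in I_c}|x_c|$. Then $\sum_i\sigma_i\le C\Lambda Kq$, and $\sigma_i=0$ on weak squares. Since $\la f_1,u\ra=\sum_cx_c\la M_c,y\ra$, the Cauchy--Schwarz inequality gives
$$
\la f_1,u\ra^2\le C_3\Lambda Kq\sum_i\sigma_i\|B_iu\|^2
$$
with an absolute constant $C_3$. So the design $E_i=(r+C_3\sigma_i/(\Lambda Kq))I$ has compliance at most $\gamma$. Its cost is at most an absolute constant. If $C_0$ exceeds that constant, the design is admissible and $F^*\le C_0$.

\textit{Item 2.} We construct a displacement in which only the tails are stretched. Move the joints of rod $2a$ horizontally by $y_a$, and do not move the other joints horizontally. Along cable $c$, let the vertical displacement start at zero and increase by $M_{ac}y_a$ from rod $2a$ to rod $2a+1$. Keep it constant along the other short bars of the cable. All remaining joints, including the supports, have vertical displacement zero. Then no short bar is elongated, the tail of $c$ has elongation $-\la M_c,y\ra$, and no joint moves by more than $2H$.

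We extend this to the mesh by bending the bars. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Consider a bar from $p$ to $p'$, of length $\lambda\ge K$, with unit tangent $\mathbf t$ and unit normal $\mathbf n$. Let $\Delta$ be the displacement of $p'$ minus that of $p$. Near the bar put
$$
u(p+\xi\mathbf t+\eta\mathbf n)=u(p)+\chi(\xi/\lambda)\Delta-\frac\eta\lambda\chi'(\xi/\lambda)\la\Delta,\mathbf n\ra\mathbf t .
$$
Bars meet only at joints, at angles of at least $45^\circ$, and these fields are constant within distance $K/4$ of a joint. For large $C_2$ they therefore fit together and vanish on the clamped squares. The only nonzero component of the strain is the axial one,
$$
\lambda^{-1}\chi'\la\Delta,\mathbf t\ra-\lambda^{-2}\eta\chi''\la\Delta,\mathbf n\ra .
$$
On the squares meeting the bar we have $|\eta|\le\sqrt2$, and the second derivatives of $u$ are at most $CH/\lambda^2$. So bilinear interpolation changes the strain by at most $CH/\lambda^2$, and the nodal values satisfy
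$$
\|B_iu\|\le C\big(|\la\Delta,\mathbf t\ra|/\lambda+H/K^2\big).
$$
This is at most $CH/(\Lambda K)$ on weak squares and at most $C/(\Lambda K)$ on all others. For admissible $E$ we conclude that
$$
\la A(E)u,u\ra\le\frac{C(\tr E+3rmH^2)}{(\Lambda K)^2}=\frac{Cq^2(\tr E+1)}\gamma ,
$$
with $C$ independent of $C_0$. Since $\la f_1,u\ra=\la b,y\ra$, item 2 follows.
\end{proof}

\section{Lower Complexity Bound}\label{S:low}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. For all integers $w\ge s\ge C$ and all $\alpha\ge1$, there is a family of single-load instances of \eqref{FMO} on one plane mesh of unit squares, with two subdomains, interface size at most $s$, and $m,\kappa\le w^C$. The instances differ only in their upper trace bounds. Suppose that a method with $R$ rounds and messages of $w$ bits returns an $\alpha$-approximate design, with probability at least $2/3$, on every feasible instance of the family. Then
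$$
R\ge c\Big(\frac s{\alpha\ln w}\Big)^{1/3}-2 .
$$
\end{theorem}
\begin{proof}
Put $q=\lfloor c(s/(\alpha\ln w))^{1/3}\rfloor$, $d=\lfloor(s-14)/24\rfloor$ and $D=2w^7$. The bound is trivial if $q<2$. So let $q\ge2$, and suppose that $R\le q-2$.

\textit{The hidden path.} Let $g_1,\dots,g_q:\mathbb Z_D\to\mathbb Z_D$ be independent uniformly random maps. The left processor holds those of odd index and the right processor those of even index. Define
\begin{equation}\label{chase}
z_{-1}=z_0=0,\qquad z_t=z_{t-2}+g_t(z_{t-1}),\quad t=1,\dots,q .
\end{equation}
Take vertices $(t,a,a')$, where $0\le t\le q$ and $a,a'\in\mathbb Z_D$. Draw all arcs from $(t-1,a,a')$ to $(t,a',a'')$, and label them left if $t$ is odd and right otherwise. Let $J$ be the set of arcs with $a''=a+g_t(a')$. The map $(a,a')\mapsto(a',a+g_t(a'))$ is a bijection, as in a Feistel cipher. Hence $J$ consists of vertex-disjoint paths. The path $\Pi$ from $o=(0,0,0)$ ends at $(q,z_{q-1},z_q)$. Now merge all vertices $(q,a,a')$ with odd $a'$ into one vertex $*$.

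\textit{The matrix.} Assign independent uniform vectors $\varphi(v)\in\{\pm1\}^d$ to the vertices. The matrix $M$ has the column $(\varphi(v)-\varphi(v'))/2$ for each arc from $v$ to $v'$, and $b=(\varphi(o)-\varphi(*))/2$.

If $z_q$ is odd, the columns along $\Pi$ add up to $b$. Thus $Mx=b$ for a vector $x$ supported in $J$ with $\|x\|_1=q$.

If $z_q$ is even, then $*\notin\Pi$, and each arc of $J$ has both ends or neither end in $\Pi$. Put $y_0=\sum_{v\in\Pi}\varphi(v)$. For any vertex $v$, the number
$$
\la\varphi(v),y_0\ra-d\cdot\mathbf 1_{v\in\Pi}
$$
is a sum of at most $(q+1)d$ independent signs. There are at most $w^{16}$ vertices. By Hoeffding's inequality, with probability at least $0.99$ all these numbers are bounded in absolute value by $\theta=C_4\sqrt{qd\ln w}$, where $C_4\ge1$ is absolute. In that case we call the input $(g_1,\dots,g_q)$ \textit{regular}. By averaging, we can fix $\varphi$ so that at least $99\%$ of the inputs with even $z_q$ are regular. For a regular input, $y=y_0/\theta$ satisfies
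$$
|\la M_e,y\ra|\le1\quad(e\in J),\qquad\la b,y\ra\ge\frac d{2\theta}-1,\qquad\|y\|_1\le2w^2 .
$$
We have $(d/\theta q)^2=d/(C_4^2q^3\ln w)$. So a small enough absolute constant $c$ ensures that $\la b,y\ra^2/(C_0q^2)>4\alpha(C_0+1)$.

\textit{The gap.} Our family is the one given by Lemma~\ref{frame} with $H=2w^2$. Each processor can compute its trace bounds from its own maps. Write $\Psi(E)=(\tr E+1)c_1(E)/\gamma$. If $z_q$ is odd, the instance is feasible, and every $\alpha$-approximate design has
$$
\Psi(E)\le\alpha(F^*+1)\le\alpha(C_0+1).
$$
If $z_q$ is even and the input is regular, every admissible design has $\Psi(E)>4\alpha(C_0+1)$.

\textit{The test.} Run the method for $R$ rounds, whether or not the instance is feasible. In one more round each processor reports whether its output is admissible. If so, it also sends its cost and the Schur complement of its stiffness matrix on the shared degrees of freedom. For an admissible design, the eigenvalues of the sum of the two Schur complements lie in $[w^{-C},w^C]$, and the load acts on shared degrees of freedom only. So $\mathcal O(\ln w)$ bits per number determine $\Psi(E)$ within a factor $2$. These messages have at most $w^3$ bits.

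Answer ``odd'' if $E$ is admissible and the estimate is at most $2\alpha(C_0+1)$, and ``even'' otherwise. Since $z_q$ is uniform, the answer is right with probability at least
$$
\tfrac12\cdot\tfrac23+\tfrac12\cdot0.99>0.8 .
$$
The same holds for some fixed value of the method's random bits. We have used at most $q-1$ rounds. By Lemma~\ref{pointer} in the Appendix, with message length $w^3$, and since $q\le w$, the probability is at most
$$
\frac12+q\sqrt{\frac{q(2w^3+\log_2D)}{D}}\le0.6
$$
for large $w$. This is a contradiction. Hence $R\ge q-1$.
\end{proof}

Take $w=s^3$ and fix $\eps$. On these instances $\ell=\mathcal O(\ln s)$, so the messages of Theorem~\ref{upper} fit into $w$ bits when $s$ is large. The two theorems then match, in both $s$ and $\alpha$, up to a power of $\ln s$ and an additive constant.

\paragraph{Iteration counts.}
Call a method \textit{condensation-based} if, on single-load instances with two subdomains and interface size $s$, each iteration consists of a bounded number of the following operations:
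\begin{itemize}
\item an arbitrary computation inside each subdomain;
\item an exchange of values at the shared degrees of freedom, or a global sum or maximum;
\item the solution, by static condensation, of a linear system that is assembled from the two subdomains and has $\mathcal O(s)$ unknowns common to both.
\end{itemize}
The numbers that pass between the subdomains may have up to $s$ bits each.

The subgradient method of \cite{KNX} uses the first two operations, and its penalized variant also uses the third. Element-wise resizing after a stiffness solve has this form. So does a Newton step on element variables, displacements and a bounded number of global multipliers, when it is computed by condensation.

\begin{corollary}\label{cor}
There is an absolute constant $c'>0$ such that every condensation-based method, deterministic or randomized, needs at least $m^{c'}$ iterations to find an $m^{c'}$-approximate design with probability $2/3$, on some feasible single-load plane instances with arbitrarily large $m$.
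\end{corollary}
\begin{proof}
An iteration takes $\mathcal O(1)$ rounds with messages of $\mathcal O(s^3)$ bits. Apply Theorem~\ref{lower} with $w=s^4$ and $\alpha=\sqrt s$. For large $s$, more than $s^{1/7}$ iterations are needed. Since $m\le s^{4C}$, and $m\to\infty$ as $s\to\infty$, we may take $c'=1/(28C)$.
\end{proof}

The same proof, with a smaller $c'$, allows any word length that is polynomial in $s$. As the mesh is common to the whole family, no preprocessing of the mesh alone can avoid the bound.

\section*{Appendix: Pointer Chasing}

The following argument is the round elimination of Nisan and Wigderson \cite{NW}; see also \cite{Yeh}. We include it because we need the bijective recursion \eqref{chase}.

\begin{lemma}\label{pointer}
Let $D$ be even, and let the maps $g_t$ and the sequence $z_t$ be as in \eqref{chase}, with the maps held alternately by two processors. Consider a deterministic protocol with at most $q-1$ rounds and messages of $w$ bits. Any function of the messages equals the parity of $z_q$ with probability at most
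$$
\frac12+q\sqrt{\frac{q(2w+\log_2D)}D}.
$$
\end{lemma}
\begin{proof}
We may assume that there are exactly $q-1$ rounds. Let $\mathcal F_t$ consist of $z_1,\dots,z_t$ and the messages of the first $t$ rounds. Fixing $\mathcal F_t$ imposes separate conditions on the two inputs, so the inputs remain independent. Let $\delta_t$ be the expected total variation distance between the law of $z_{t+1}$ given $\mathcal F_t$ and the uniform law. Then $\delta_0=0$.

Let $1\le t\le q-1$. By symmetry, suppose that the left processor holds $g_t$ and the right one holds $g_{t+1}$. Let $\mathcal G$ consist of $\mathcal F_{t-1}$ and the right message of round $t$. Given $\mathcal G$, the inputs are independent, and the left input has the same law as given $\mathcal F_{t-1}$. We pass from $\mathcal G$ to $\mathcal F_t$ by revealing $z_t$ and the left message, which are functions of $\mathcal G$ and the left input. Hence $g_{t+1}$ has the same law given $\mathcal F_t$ as given $\mathcal G$.

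Let $e(a)\in[0,1]$ be the distance of the law of $g_{t+1}(a)$ given $\mathcal G$ from the uniform law. By the preceding remarks,
$$
\delta_t=\mathbb E\,e(z_t)\le\delta_{t-1}+\frac1D\sum_a\mathbb E\,e(a).
$$
The values $g_{t+1}(a)$ are independent. Therefore their mutual informations with $\mathcal G$ add up to at most the entropy of $\mathcal G$, which is at most $q(2w+\log_2D)$ bits. The inequalities of Pinsker and Jensen give
$$
\frac1D\sum_a\mathbb E\,e(a)\le\sqrt{\frac{q(2w+\log_2D)}D}.
$$
Summing over $t$ bounds $\delta_{q-1}$. A function of $\mathcal F_{q-1}$ equals the parity of $z_q$ with probability at most $\frac12+\delta_{q-1}$.
\end{proof}

\end{document}
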